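# On the price of proper and label-wise learning for sparse multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many multi-label problems the number $L$ of labels is huge, while each observation carries at most $K$ of them. Chzhen, Denis, Hebiri and Salmon proposed to give false positives the weight $p_0=2K/L$ in the Hamming loss, so that guarantees for empirical risk minimization scale with $K$ instead of $L$. We determine how far this can be taken. Let $2K/L\le p_0\le 1/2$ and $\rho=p_0L/K$. In the worst case over classes that contain the null classifier and have VC dimension at most $d$ on instance-label pairs, the minimax excess risk from $N$ observations is of order $K\min\{1,\sqrt{\kappa d/N}\}$. Here $\kappa=\rho\log\rho$ for proper learners, $\kappa=\rho$ for learners that aggregate the class label by label, $\kappa=\log\rho$ for learners that post-process one classifier, and $\kappa=1$ for unrestricted learners. Thus the proposed weight is, up to a constant, the largest for which empirical risk minimization is rate-optimal, whereas an improper learner needs no reweighting. We also show that, for some classes and large enough $L$, no ensemble of fewer than $2^d$ classifiers achieves the unrestricted rate. Finally, we show that the general Rademacher bound of the original paper fails by a factor of order $\sqrt K$, and we prove a sharp replacement for an improper learner.

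## 1 Introduction

Multi-label classification is the task of predicting a set of labels $Y\subset[L]$ from an observation $X$. In tagging applications $L$ can be as large as the sample size $N$, but $Y$ has at most $K\ll L$ elements. This output sparsity has been used to compress the labels [Hsu et al., 2009] and to motivate losses that favor the active labels [Jain et al., 2016].

Our starting point is the work of Chzhen et al. [2017]. They charge $p_0$ for a false positive and $1-p_0$ for a false negative, and recommend $p_0=2K/L$. They then bound the excess risk of the empirical risk minimizer (ERM) by two Rademacher complexities, one for the active labels and one for the inactive labels. The small weight is what keeps the second complexity under control. This weight also changes the problem, since the Bayes classifier may then output about $L/2$ labels. It is therefore natural to ask whether $p_0$ can be increased, ideally to the Hamming value $1/2$, without bringing back the dependence on $L$.

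We answer this question up to universal constants, in the worst case over VC classes containing the null classifier. Put $\rho=p_0L/K$. Treating the labels of an observation separately multiplies the sample complexity by $\rho$. Committing to one classifier at training time multiplies it by $\log\rho$. A proper learner, such as the ERM, pays both factors. A learner that includes the test point in its objective pays neither. For the Hamming loss, the gap between these two learners is of order $(L/K)\log(L/K)$.

Earlier bounds under output sparsity concern Lipschitz surrogates [Reeve and Kabán, 2020] or plug-in and nonparametric methods [Chzhen, 2019, Busa-Fekete et al., 2022]. For fixed $L$, learnability reduces to that of each label [Raman et al., 2023]. Other losses for set-valued outputs are studied by Cohen et al. [2024] and Hanneke et al. [2026]. To our knowledge, the dependence on the weight and on the type of learner had not been determined.

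The closest lower bounds come from single-label problems. Hanneke et al. [2024] showed that proper binary learners lose a logarithmic factor when the optimal error is small, and our construction for proper learners uses the same mechanism. In multiclass classification, proper learners [Daniely and Shalev-Shwartz, 2014] and their finite aggregations [Asilis et al., 2025a] can fail altogether. We borrow from these works the idea of labels that are private to a few classifiers. Their examples have unbounded VC dimension on instance-label pairs, whereas ours have dimension $d$, possibly equal to one. Asilis et al. [2025b] study how knowing the law of $X$ helps proper learners.

Section 2 introduces the framework and four types of learners. Section 3 contains the minimax rates, the lower bound for ensembles and the results on Rademacher complexities. Section 4 treats linear predictors. All proofs are in the Appendix.

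## 2 Framework and Notation

We write $[L]=\{1,\dots,L\}$, identify binary vectors with subsets of $[L]$, and put $|u|=\sum_l u^l$. The letters $c,C$ denote positive universal constants that may change from line to line. We observe $N$ independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)\in\mathcal X\times\{0,1\}^L$. The empirical mean over $Z_1,\dots,Z_n$ is $P_n$, and $\eta^l(x)=\mathbb P(Y^l=1\mid X=x)$.

**Assumption 1** (Label sparsity). Almost surely, $|Y|\le K$.

Let $\mathcal P_K$ be the set of laws satisfying Assumption 1. Unless stated otherwise,

$$\frac{2K}{L}\le p_0\le\frac12,\qquad p_1=1-p_0,\qquad \rho=\frac{p_0L}{K}\ge2 .$$

The weighted Hamming loss of a prediction $u\in[0,1]^L$ is

$$\ell(u,y)=\sum_{l=1}^L\big\{p_0u^l(1-y^l)+p_1(1-u^l)y^l\big\}=p_1|y|+p_0|u|-\langle u,y\rangle . \tag{1}$$

Fractional values represent randomized predictions. The risk $\mathcal R(g)=\mathbb E\,\ell(g(X),Y)$ satisfies

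$$\mathcal R(g)-\mathcal R(0)=\sum_{l=1}^L\mathbb E\big[g^l(X)\,(p_0-\eta^l(X))\big],\qquad \mathcal R(0)\le K. \tag{2}$$

**Definition 1** (VC classes). For $d\ge1$, let $\mathcal C_d$ be the collection of countable classes $\mathcal F$ of measurable maps $\mathcal X\to\{0,1\}^L$, on any space $\mathcal X$, such that $0\in\mathcal F$ and the family of sets $\{(x,l):f^l(x)=1\}$, $f\in\mathcal F$, has VC dimension at most $d$.

The excess risk is $\mathcal E(g)=\mathcal R(g)-\inf_{f\in\mathcal F}\mathcal R(f)$. A learner knows $\mathcal F$, $K$ and $p_0$, may be randomized, and returns a predictor $\hat g:\mathcal X\to[0,1]^L$.

### 2.1 Motivation and examples

At a point $x$, the class defines a matrix $(f^l(x))$ with one row per classifier and one column per label. We sort learners by the part of this matrix that they use to predict label $l$.

**Definition 2** (Types of learners). In the following, $\hat f\in\mathcal F$ and the map $\psi$ may depend arbitrarily on the sample.

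- An *entry* learner returns $\hat g^l(x)=\psi(l,\hat f^l(x))$.
- A *column* learner returns $\hat g^l(x)=\psi\big(l,(f^l(x))_{f\in\mathcal F}\big)$.
- A *row* learner returns $\hat g(x)=\psi(\hat f(x))$.
- An *unrestricted* learner returns any predictor.

Entry learners include all proper learners, that is, those with $\hat g\in\mathcal F$. Column learners include Binary Relevance over $\mathcal F$ and weighted votes of any size, with label-dependent weights and thresholds. Row learners include any classifier of $\mathcal F$ followed by a cap on the number of predicted labels.

For each type, we define the minimax risk

$$\mathcal M=\sup_{\mathcal F\in\mathcal C_d}\ \inf_{\hat g\text{ of this type}}\ \sup_{\mathbb P\in\mathcal P_K}\mathbb E\,\mathcal E(\hat g).$$

## 3 Generalization Bounds

### 3.1 Minimax rates

| | uses label $l$ only | uses all labels |
|---|---|---|
| **uses one classifier** | entry: $\kappa=\rho\log\rho$ | row: $\kappa=\log\rho$ |
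| **uses the whole class** | column: $\kappa=\rho$ | unrestricted: $\kappa=1$ |

Table 1: The factor $\kappa$ for each type of learner.

**Theorem 1.** *Let $N,d,K\ge1$ and $2K/L\le p_0\le1/2$. For each type of learner, with $\kappa$ as in Table 1,*

$$cK\min\Big\{1,\sqrt{\frac{\kappa d}{N}}\Big\}\le\mathcal M\le CK\min\Big\{1,\sqrt{\frac{\kappa d}{N}}\Big\}.$$

*The upper bound for entry learners is attained by the ERM when $N\ge Cd\rho\log\rho$, and by the null classifier otherwise.*

*Proof.* See Appendices A.1 and A.2. □

The choice of Chzhen et al. [2017] corresponds to $\rho=2$, where the four rates coincide. As soon as $\rho\to\infty$, the ERM is suboptimal, and so is every proper learner and every label-wise vote.

The factor $\rho$ comes from rare observations on which a classifier outputs all $L$ labels. A row learner can recognize and discard such outputs, while a column learner has to estimate their frequency. The factor $\log\rho$ comes from having to choose among about $\rho$ classifiers whose false positives are unrelated.

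#### 3.1.1 Refined bound: ensembles

One may hope to remove the factor $\log\rho$ by keeping a few rows instead of one. The next result shows that exponentially many may be needed, even without noise.

**Theorem 2.** *Let $1\le k<2^d$ and assume that $\rho\ge3(2k)^{k(N+1)}$. There is a class $\mathcal F\in\mathcal C_d$ with the following property. For every learner of the form*

$$\hat g(x)=\psi\big(\hat f_1(x),\dots,\hat f_k(x)\big),$$

*where $\hat f_1,\dots,\hat f_k\in\mathcal F$ and $\psi$ depend arbitrarily on the sample, there is a law in $\mathcal P_K$ such that $\min_{f\in\mathcal F}\mathcal R(f)=0$ and $\mathbb E\,\mathcal R(\hat g)\ge K/8$.*

*Proof.* See Appendix A.3. □

For the Hamming loss, such ensembles therefore admit no sample complexity bound that is independent of $L$.

### 3.2 Rademacher complexities

We now describe the learner that attains $\kappa=1$. Consider a countable class $\mathcal F$ and a bounded loss of the form

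$$h_f(x,y)=h_0(x,y)+a_f(x)+b_f(x,y), \tag{3}$$

whose three terms are bounded and depend on $f$ only through $f(x)$. For the loss (1), we take $a_f(x)=p_0|f(x)|$ and $b_f(x,y)=-\langle f(x),y\rangle$. Then $b_f$ involves at most $K$ labels, and $a_f$ can be evaluated at the test point.

Let $n=\lceil N/2\rceil$. We split the sample into $Z_1,\dots,Z_{n-1}$ and a second part of size $n$, with empirical mean $P'_n$. Fix an enumeration of $\mathcal F$ and a tolerance $\xi>0$. Let $\hat f[x_1,\dots,x_t]$ be the first element of $\mathcal F$ that minimizes, up to $\xi$,

$$\frac1t\sum_{i=1}^t a_f(x_i)+P'_nb_f . \tag{4}$$

For binary classifiers this objective takes finitely many values, and we use $\xi=0$. The predictor is

$$\hat g(x)=\hat f[X_1,\dots,X_{n-1},x](x). \tag{5}$$

Including the test point in the objective is an idea from transduction [Vapnik, 1998] and from the forecasters of Vovk [2001] and Azoury and Warmuth [2001]. The decomposition (3) is familiar from learning with positive and unlabeled data [du Plessis et al., 2015].

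**Lemma 1.** Let $\varepsilon_i$ be independent Rademacher variables and put $\mathrm{Rad}_n(b)=\mathbb E\sup_{f}\frac1n\sum_{i=1}^n\varepsilon_ib_f(Z_i)$. The expected risk of (5) for the loss (3) is at most

$$\inf_{f\in\mathcal F}\mathbb E h_f+2\,\mathrm{Rad}_n(b)+\xi .$$

*Proof.* See Appendix A.2. □

The complexity of the functions $a_f$ does not appear in this bound. A variant of (5) attains the unrestricted rate with high probability.

**Proposition 1.** *For every $\mathcal F\in\mathcal C_d$ there is a learner such that, for all $\mathbb P\in\mathcal P_K$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(\hat g)\le CK\sqrt{\frac{d+\log(1/\delta)}{N}} .$$

We turn to the real-valued setting of Chzhen et al. [2017]. Let $\mathcal L_0,\mathcal L_1:\mathbb R\to[0,1]$ be $\Lambda$-Lipschitz. For a countable class $\mathcal F$ of maps $\mathcal X\to\mathbb R^L$, put

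$$\mathcal R_{\mathcal L}(f)=\mathbb E\sum_{l=1}^L\big\{p_0\mathcal L_0(f^l(X))(1-Y^l)+p_1\mathcal L_1(f^l(X))Y^l\big\},$$

$$\mathfrak R_{j,n}=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sum_{l=1}^L\varepsilon_i^lf^l(X_i)\mathbb 1_{\{Y_i^l=j\}}\Big|,\qquad j\in\{0,1\},$$

where the $\varepsilon_i^l$ are independent Rademacher variables. Theorem 1 of that paper states that, for $p_0=2K/L$ and with probability at least $1-\delta$, the excess risk of the ERM is at most

$$4\Lambda p_0\mathfrak R_{0,N}+4\Lambda p_1\mathfrak R_{1,N}+8K\sqrt{\log(1/\delta)/N}. \tag{6}$$

For large $K$, no learner has this guarantee.

**Proposition 2.** *Let $p_0=2K/L\le1/2$ and $K\le d\le N$. There are a finite class and $1$-Lipschitz losses such that, for every learner, some law in $\mathcal P_K$ has the following properties.*

1. *We have $\mathfrak R_{1,n}\le\sqrt{Kd/n}$ for all $n$, and the quantity (6) with $\delta=1/10$ is at most $21\sqrt{Kd/N}$.*
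2. *The excess risk is nonnegative, and it is at least $\frac{K}{200}\sqrt{d/N}$ with probability at least $1/9$.*

The difficulty lies in Proposition 2 of Chzhen et al. [2017], which uses one sign per label, whereas symmetrization provides only one sign per observation. Once the missing factor $\sqrt K$ is restored, the inactive complexity can be dropped by using (5).

**Theorem 3.** *Let Assumption 1 hold, let $p_0\in[0,1]$ be arbitrary and let $n=\lceil N/2\rceil$. The predictor (5), with*

$$a_f(x)=p_0\sum_l\mathcal L_0(f^l(x)),\qquad b_f(x,y)=\sum_ly^l\,(p_1\mathcal L_1-p_0\mathcal L_0)(f^l(x)),$$

*satisfies*

$$\mathbb E\,\mathcal R_{\mathcal L}(\hat g)\le\inf_{f\in\mathcal F}\mathcal R_{\mathcal L}(f)+2\sqrt{2K}\,\Lambda\,\mathfrak R_{1,n}+\xi .$$

By Proposition 2, the order of the factor $\sqrt K$ cannot be improved by any learner. Propositions 1 and 2 and Theorem 3 are proved in Appendix A.4.

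## 4 Linear prediction approach

For linear predictors with bounded nuclear norm, the rate $\lambda\sqrt{K/N}$ announced by Chzhen et al. [2017] can be obtained for every choice of weights.

**Theorem 4.** *In the setting of Theorem 3, let $\mathcal X=\mathbb R^D$ and $\mathbb E\|X\|_2^2\le1$. Let $\mathcal F$ consist of the maps $x\mapsto W^\top x$, where $W$ ranges over a countable dense subset of the nuclear-norm ball of radius $\lambda$. Then*

$$\mathbb E\,\mathcal R_{\mathcal L}(\hat g)\le\inf_{f\in\mathcal F}\mathcal R_{\mathcal L}(f)+2\Lambda\lambda\sqrt{2K/N}+\xi .$$

*Proof.* See Appendix A.5. □

The same proof bounds the expected excess risk of the ERM by $2\Lambda\lambda(p_1\sqrt K+p_0\sqrt L)/\sqrt N$. Under this second moment assumption, the rate in Theorem 3 of Chzhen et al. [2017] is therefore unaffected by Proposition 2.

**Remark 1.** The class used in the lower bound for column learners is itself linear. It consists of the classifiers $\mathbb 1\{\langle w,\Phi(x,l)\rangle>0\}$, $w\in\mathbb R^d$, for a joint feature map $\Phi$ given in Appendix A.1. The factor $\rho$ is thus paid by every method that fits a linear score on these features and thresholds it label by label, whatever surrogate loss it uses.

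## 5 Conclusion

We have determined the minimax rates of sparse multi-label classification over VC classes, for four types of learners and all weights between $2K/L$ and $1/2$. Reweighting is necessary for the ERM to have a rate free of $L$, but it is not necessary for learning. These are worst-case statements, and particular classes can be easier. The optimal learner also solves one minimization problem per test point, and we make no claim about its computational cost.

## A Appendix

### A.1 Lower bounds in Theorem 1

We build a hard problem for $d=1$ and take $d$ independent copies of it, as in Assouad's method.

A *block* consists of a finite space $\mathcal X_0$, a class $\mathcal G\in\mathcal C_1$ on it, and laws $Q_0,Q_1,\dots,Q_q\in\mathcal P_K$ with $q\ge2$. It is *$\Delta$-separated* for a type of learner if each predictor $g$ of that type can be assigned an index $i(g)\in[q]$ such that

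$$\mathcal R_{Q_i}(g)-\min_{f\in\mathcal G}\mathcal R_{Q_i}(f)\ge\Delta\,\mathbb 1_{\{i\ne i(g)\}}\quad\text{for all }i\in[q].$$

Let $\mathcal X=[d]\times\mathcal X_0$, and let $\mathcal F$ consist of the maps $(j,x)\mapsto g_j(x)$ with $g_1,\dots,g_d\in\mathcal G$. A shattered set has at most one pair in each copy of the block, so $\mathcal F\in\mathcal C_d$. For $\theta\in[q]^d$, the law $\mathbb P_\theta$ draws $j$ uniformly in $[d]$ and then draws an observation in the $j$-th copy from $Q_{\theta_j}$.

**Lemma 2.** Suppose that the block is $\Delta$-separated and that $\chi^2(Q_i\|Q_0)\le d\log q/(4N)$ for all $i\in[q]$. For every learner of the given type, there is a $\theta$ such that, under $\mathbb P_\theta$,

$$\mathcal E(\hat g)\ge0,\qquad\mathbb E\,\mathcal E(\hat g)\ge\Delta/5,\qquad\mathbb P\big(\mathcal E(\hat g)\ge\Delta/10\big)\ge1/9 .$$

*Proof.* The restriction of $\hat g$ to copy $j$ is a predictor of the same type for $\mathcal G$. Let $\hat\theta_j$ be its index, and let $H$ be the fraction of copies with $\hat\theta_j\ne\theta_j$. Then $\mathcal E(\hat g)\ge\Delta H$.

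Fix $j$ and the other coordinates of $\theta$. For $0\le i\le q$, let $\Pi_i$ be the law of the sample and of the learner's randomness when copy $j$ carries $Q_i$. Then

$$1+\chi^2(\Pi_i\|\Pi_0)=\big(1+\chi^2(Q_i\|Q_0)/d\big)^N\le q^{1/4}.$$

Two applications of the Cauchy-Schwarz inequality give

$$\frac1q\sum_{i=1}^q\Pi_i(\hat\theta_j=i)\le\frac{q^{1/8}}q\sum_{i=1}^q\sqrt{\Pi_0(\hat\theta_j=i)}\le q^{-3/8}<\frac45 .$$

Averaging over $j$ and $\theta$, we find a $\theta$ with $\mathbb EH\ge1/5$. Since $H\le1$, this also gives $\mathbb P(H\ge1/10)\ge1/9$. □

For each type and each $\gamma\in(0,1/2]$, we construct a block with $\Delta\ge\gamma K/16$ and $\chi^2(Q_i\|Q_0)\le\gamma^2/s$, where $q$ and $s$ are as follows.

| | unrestricted | column | entry | row |
|---|---|---|---|---|
| $q$ | $2$ | $2$ | $\lceil\rho\rceil$ | $\lfloor2\rho\rfloor$ |
| $s$ | $1$ | $\rho$ | $\rho$ | $1$ |

In each case $s\log q\ge c\kappa$. The lower bounds then follow from Lemma 2 with

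$$\gamma=\tfrac12\min\big\{1,\sqrt{sd\log q/N}\big\}. \tag{7}$$

In all four blocks, each pair $(x,l)$ belongs either to at most one classifier or to all non-null classifiers. This implies $\mathcal G\in\mathcal C_1$. Indeed, each of two shattered pairs must belong to at least two classifiers, hence to all non-null ones, and then no classifier separates them.

We put $m=\lfloor K/(2p_0)\rfloor$ and $\pi=p_0m/K$, so that $K\le m\le L$ and $1/4\le\pi\le1/2$.

**Unrestricted learners.** The space $\mathcal X_0$ is a single point, and $\mathcal G$ consists of the predictions $\emptyset$ and $[m]$. The set $Y$ is either empty or a uniform $K$-subset of $[m]$. The second case has probability $\pi$, $\pi(1+\gamma)$ and $\pi(1-\gamma)$ under $Q_0$, $Q_1$ and $Q_2$ respectively. Thus $\chi^2(Q_i\|Q_0)=\gamma^2\pi/(1-\pi)\le\gamma^2$.

Under $Q_1$ and $Q_2$ we have $\eta^l=p_0(1\pm\gamma)$ for $l\le m$, and $\eta^l=0$ otherwise. Let $t=\frac1m\sum_{l\le m}g^l$. By (2), the excess risk is at least $\gamma\pi K(1-t)$ under $Q_1$ and at least $\gamma\pi Kt$ under $Q_2$. Setting $i(g)=1$ if and only if $t\ge1/2$ gives $\Delta=\gamma K/8$.

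**Column learners.** The space has one point $u_S$ for each $K$-subset $S$ of $[L]$, and two further points $w$ and $o$. The label set is $S$ at $u_S$ and is empty elsewhere. Let $\mathcal G=\{0,f\}$, where

$$f(u_S)=S,\qquad f(w)=[L],\qquad f(o)=\emptyset .$$

The points $u_S$ share the mass $1/4$ equally. Put $\beta=p_1/(4\rho)\le1/8$. The point $w$ has mass $\beta$, $\beta(1-\gamma)$ and $\beta(1+\gamma)$ under $Q_0$, $Q_1$ and $Q_2$, and $o$ has the remaining mass. Since $Q_0(o)\ge\beta$, we get $\chi^2(Q_i\|Q_0)\le2\beta\gamma^2\le\gamma^2/\rho$.

A column predictor gives label $l$ the same value $t_l$ at every $x$ with $f^l(x)=1$. Under $Q_1$ and $Q_2$, these pairs contribute to (2) the amount

$$t_l\Big(-\frac{p_1K}{4L}+p_0\beta(1\mp\gamma)\Big)=\mp\,\frac{\gamma p_1K}{4L}\,t_l . \tag{8}$$

All other pairs have $\eta^l(x)=0$ and contribute a nonnegative amount. With $t=\frac1L\sum_lt_l$, the excess risk is at least $\gamma p_1K(1-t)/4$ under $Q_1$ and at least $\gamma p_1Kt/4$ under $Q_2$. Hence $\Delta=\gamma p_1K/8\ge\gamma K/16$.

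The feature map of Remark 1 is $\Phi((j,x),l)=f^l(x)e_j$, where $e_j$ is the $j$-th basis vector of $\mathbb R^d$.

**Entry learners.** In the previous block, replace $w$ by $q=\lceil\rho\rceil$ points $w_1,\dots,w_q$. Let $\mathcal G=\{0,f_1,\dots,f_q\}$, where $f_k(u_S)=S$, $f_k(w_k)=[L]$, and $f_k$ is empty elsewhere. Under $Q_0$ each $w_k$ has mass $\beta$. Since $q\beta\le3/8$, the point $o$ has mass at least $3/8$. The law $Q_i$ moves a mass $\gamma\beta$ from $w_i$ to $o$, so again $\chi^2(Q_i\|Q_0)\le2\beta\gamma^2\le\gamma^2/\rho$.

Work under $Q_i$. The computation (8) gives $\mathcal R(f_i)=\mathcal R(0)-\gamma p_1K/4$. It also shows that an entry predictor built on $f_k$ has risk at least $\mathcal R(f_i)$ if $k=i$, and at least $\mathcal R(0)$ if $k\ne i$. A predictor built on $0$ is constant in $x$. Its risk is at least $\mathcal R(0)$, because $\mathbb E\eta^l(X)=K/(4L)\le p_0$. Taking $i(g)=k$ for a predictor built on $f_k$, and $i(g)=1$ for one built on $0$, gives $\Delta=\gamma p_1K/4\ge\gamma K/8$.

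**Row learners.** Let $q=\lfloor2\rho\rfloor\ge4$, and identify $[q]$ with the integers modulo $q$. As $qm\le L$, there are disjoint sets $S_1,\dots,S_q\subset[L]$ of size $m$. The space consists of points $u_t$ and $w_{t,v}$, for $t\in[q]$ and $v\in\{0,1\}^q$. Let $\mathcal G=\{0,f_1,\dots,f_q\}$, where

$$f_k(u_t)=S_t,\qquad f_k(w_{t,v})=\begin{cases}S_{t+k}&\text{if }v_k=1,\\ \emptyset&\text{if }v_k=0.\end{cases}$$

Draw $t$ uniformly. With probability $1/2$, let $X=u_t$ and let $Y$ be a uniform $K$-subset of $S_t$. Otherwise let $X=w_{t,v}$ and $Y=\emptyset$, where $v$ has independent coordinates. These coordinates have mean $1/2$, except that under $Q_i$, $i\ge1$, the coordinate $v_i$ has mean $(1-\gamma)/2$. Then $\chi^2(Q_i\|Q_0)=\gamma^2/2$.

Work under $Q_i$, and let $g=\psi\circ f_k$. By (2), the risk is affine in the values of $\psi$. For $l\in S_t$, the coefficient of $\psi^l(S_t)$ is

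$$\frac1{2q}\Big(p_0-\frac Km+p_0\,\mathbb Ev_k\Big),$$

which is negative because $K/m\ge2p_0$. All other coefficients are nonnegative. The identity is therefore the best choice of $\psi$, and

$$\mathcal R(g)\ge\mathcal R(f_k)=\mathcal R(0)+\frac K2\big(\pi(1+\mathbb Ev_k)-1\big).$$

For $k\ne i$, this exceeds $\mathcal R(f_i)$ by $\gamma\pi K/4\ge\gamma K/16$. A predictor built on $0$ is constant, and $\mathbb E\eta^l(X)\le K/(2qm)\le p_0$. Its risk is thus at least $\mathcal R(0)$, which exceeds every $\mathcal R(f_k)$. With $i(g)$ defined as for entry learners, we obtain $\Delta=\gamma K/16$. □

### A.2 Upper bounds in Theorem 1

We use four standard facts. In the first three, $\mathcal A$ is a countable family of sets of VC dimension at most $d$, and $\mu$ is a probability measure.

**(F1)** For $u\in(0,1]$, the covering number of $\mathcal A$ in $L_1(\mu)$ at radius $u$ is at most $e(d+1)(2e/u)^d$ [Haussler, 1995].

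**(F2)** For a class of $[0,1]$-valued functions with empirical $L_2$ covering numbers $\mathcal N(u)$ on $z_1,\dots,z_n$, Dudley's bound gives
$$\mathbb E\sup_h\Big|\sum_{i=1}^n\varepsilon_ih(z_i)\Big|\le C\sqrt n\int_0^1\sqrt{\log(2\mathcal N(u))}\,du .$$
For the indicators of $\mathcal A$, the right-hand side is at most $C\sqrt{dn}$ by (F1).

**(F3)** If $\mu(A)\le r\le1$ for all $A\in\mathcal A$, and $\mu_N$ is the empirical measure of $N$ independent draws from $\mu$, then
$$\mathbb E\sup_A|\mu_N(A)-\mu(A)|\le C\sqrt{\frac{rd\log(e/r)}N}+C\,\frac{d\log(e/r)}N .$$
This follows from (F1) and [Giné and Koltchinskii, 2006, Theorem 3.1].

**(F4)** Let $G=\sup_h|P_Nh-\mathbb Eh|$ over a countable class of $[0,1]$-valued functions with variances at most $r$. Then, for $t>0$ [Bousquet, 2002],
$$\mathbb P(G\ge\mathbb EG+t)\le\exp\Big(-\frac{Nt^2}{2r+4\mathbb EG+2t/3}\Big).$$

The null classifier belongs to every type and has excess risk at most $K$. It remains to prove the bounds $CK\sqrt{\kappa d/N}$, and we may assume that $\kappa d/N$ is below a small constant.

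*Proof of Lemma 1.* Let $Z_n$ denote an independent test observation, and put $\hat f=\hat f[X_1,\dots,X_n]$. The expected risk of (5) is $\mathbb Eh_{\hat f}(Z_n)$. Given the second part of the sample, $\hat f$ is a symmetric function of $Z_1,\dots,Z_n$. Hence, for every $f^\circ\in\mathcal F$,

$$\begin{aligned}\mathbb Eh_{\hat f}(Z_n)=\mathbb EP_nh_{\hat f}&=\mathbb E\big[P_nh_0+P_na_{\hat f}+P'_nb_{\hat f}\big]+\mathbb E(P_n-P'_n)b_{\hat f}\\&\le\mathbb Eh_{f^\circ}+\xi+\mathbb E\sup_f(P_n-P'_n)b_f .\end{aligned}$$

By symmetrization, the last term is at most $2\,\mathrm{Rad}_n(b)$. □

**Unrestricted learners.** Take $b_f(x,y)=-\langle f(x),y\rangle$. List the active labels of each observation in $K$ slots, some possibly empty, and apply (F2) to each slot. For every $n$, this gives

$$\mathbb E\sup_f\Big|\frac1n\sum_{i=1}^n\varepsilon_ib_f(Z_i)\Big|\le CK\sqrt{d/n}. \tag{9}$$

Lemma 1 concludes.

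**Column learners.** We reduce to binary classification by cost-proportionate sampling [Zadrozny et al., 2003]. Put $\Gamma=K+p_0L$ and $\nu=K/\Gamma=1/(1+\rho)$. Given $(X,Y)$, let $(V,T)$ equal $((X,l),Y^l)$ with probability $p_{Y^l}/\Gamma$, for each $l\in[L]$. These probabilities sum to at most one. With the remaining probability, let $(V,T)=(*,0)$.

For a binary classifier $f$, write $f((x,l))=f^l(x)$ and $f(*)=0$. Then

$$\ell(f(X),Y)=\Gamma\,\mathbb P\big(f(V)\ne T\mid X,Y\big),\qquad\mathbb P(T=1)\le\nu . \tag{10}$$

Since $\mathbb 1_{\{f(v)\ne t\}}=t+f(v)-2tf(v)$, Lemma 1 applies to the sample $(V_i,T_i)$, with $a_f(v)=f(v)$ and $b_f(v,t)=-2tf(v)$. Applying (F2) to the observations with $T_i=1$, we get

$$\mathrm{Rad}_n(b)\le\frac Cn\,\mathbb E\sqrt{d\textstyle\sum_iT_i}\le C\sqrt{\nu d/n}.$$

The resulting predictor vanishes at $*$. Its value at $v=(x,l)$ depends on $v$ only through $(f(v))_{f\in\mathcal F}$, so it is a column predictor. By (10), its expected excess risk is at most $C\Gamma\sqrt{\nu d/N}=CK\sqrt{(1+\rho)d/N}$.

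**Entry learners.** Let $\hat f$ be an ERM. Put $h_f=\ell(f(\cdot),\cdot)/\Gamma\in[0,1]$ and $r_f=\mathbb Eh_f$, and define

$$G(r)=\sup_{f:\,r_f\le r}|P_Nh_f-r_f|,\qquad\epsilon^2=\frac{d\log(e/\nu)}{\nu N}.$$

The quantity $\epsilon^2$ is of order $\rho\log\rho\cdot d/N$, so we may assume that $\epsilon$ is small. The sets $\{(v,t):f(v)\ne t\}$ have VC dimension at most $d$. By (10), Jensen's inequality conditionally on the sample, and (F3) with $\min\{r,1\}$, every $r\ge\nu$ satisfies

$$\mathbb EG(r)\le C\big(\epsilon\sqrt{r\nu}+\epsilon^2\nu\big)\le C\epsilon\sqrt{r\nu}\le r/16 .$$

As $\mathrm{Var}(h_f)\le r_f$, (F4) then gives $\mathbb P(G(r)\ge r/8)\le e^{-cNr}$.

Fix $f^\circ$ with $r_{f^\circ}\le\nu$. The null classifier is such an element, so restricting to these $f^\circ$ does not change the infimum of the risk. Whenever $r\ge\max\{\nu,r_{\hat f}\}$, we have $r_{\hat f}-r_{f^\circ}\le2G(r)$. In particular, if $r/2<r_{\hat f}\le r$ for $r=2^j\nu$ and some $j\ge2$, then $G(r)\ge r/8$. Therefore

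$$\mathbb Er_{\hat f}-r_{f^\circ}\le2\,\mathbb EG(2\nu)+\sum_{j\ge2}2^j\nu\,e^{-cN2^j\nu}\le C\epsilon\nu+\frac CN\le C\epsilon\nu ,$$

where we used $1/N\le\epsilon^2\nu$. Multiplying by $\Gamma$ gives $\mathbb E\,\mathcal E(\hat f)\le CK\epsilon$.

**Row learners.** We truncate large outputs, a device also used by Cohen et al. [2024] for a different loss. Let $\tau(u)=u$ if $p_0|u|\le K$, and $\tau(u)=0$ otherwise. Put

$$\tilde a_f(x)=\min\{p_0|f(x)|,K\},\qquad\tilde h_f(x,y)=p_1|y|+\tilde a_f(x)-\langle f(x),y\rangle .$$

For $|y|\le K$, we have

$$0\le\ell(\tau(f(x)),y)\le\tilde h_f(x,y)\le\min\{\ell(f(x),y),\,2K\}. \tag{11}$$

Let $\hat f$ minimize $P_N\tilde h_f$, and return $\tau\circ\hat f$. By (11) and symmetrization, the expected excess risk is at most $C$ times the sum of the Rademacher averages of $\langle f(x),y\rangle$ and of $\tilde a_f$. The first is bounded in (9).

For the second, note that $\tilde a_f/K=\min\{\rho|f(x)|/L,1\}$. Let $\mu$ be the product of the empirical law of $X$ and the uniform law on $[L]$. Then

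$$P_N\big(\tilde a_f/K-\tilde a_{f'}/K\big)^2\le\rho\,\mu\{(x,l):f^l(x)\ne f'^l(x)\}.$$

By (F1), the functions $\tilde a_f/K$ have covering numbers $\mathcal N(u)\le e(d+1)(2e\rho/u^2)^d$. By (F2), the second average is at most $CK\sqrt{d\log\rho/N}$. This completes the proof of Theorem 1. □

### A.3 Ensembles

*Proof of Theorem 2.* Put $q=(2k)^{N+1}$. Choose disjoint subsets of $[L]$ as follows: a set $S$ of size $K$, and a set $J_A$ of size $\lceil K/p_0\rceil$ for each nonempty $A\subset[q]$ with $|A|\le k$. This requires at most $3q^kK/p_0\le L$ labels.

A point of $\mathcal X$ is a pair $(U,\sigma)$, where $U\subset[q]$ and $\sigma$ is a permutation of $[L]$. Let $\mathcal F=\{0,f_1,\dots,f_q\}$, where

$$f_i(U,\sigma)=\sigma\Big(S\cup\bigcup_{A\ni i,\ A\cap U=\emptyset}J_A\Big).$$

Each pair $(x,l)$ belongs to at most $k$ classifiers or to all non-null ones. In a shattered set of size $s\ge2$, each pair belongs to at least $2^{s-1}$ classifiers and is omitted by some non-null classifier. Hence $2^{s-1}\le k<2^d$, and $\mathcal F\in\mathcal C_d$.

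Under $\mathbb P_0$, the permutation $\sigma$ is uniform, $Y=\sigma(S)$, and $U$ contains each index with probability $1/(2k)$, independently of everything else. Let $\mathbb P_i$ be $\mathbb P_0$ conditioned on $i\in U$. Then $\mathcal R(f_i)=0$ under $\mathbb P_i$, and $d\mathbb P_i/d\mathbb P_0\le2k$.

Let $\hat A$ be the set of indices of the non-null classifiers selected by the learner. Since $|\hat A|\le k$,

$$\frac1q\sum_{i=1}^q\mathbb P_i^{\otimes N}(i\in\hat A)\le\frac{(2k)^Nk}q=\frac12 .$$

There is thus an $i$ such that $i\notin\hat A$ with probability at least $1/2$ under $\mathbb P_i$. Fix a sample, and a value of the learner's randomness, for which this happens.

A test point satisfies $U\cap\hat A=\emptyset$ with probability at least $1/2$. Condition on such a $U$ and on the $k$ predicted sets. Let $I=\bigcap_{j\in\hat A}f_j(X)$, with $I=[L]$ if $\hat A$ is empty. When $\hat A$ is nonempty, $I$ contains $\sigma(S\cup J_{\hat A})$. In both cases $Y\subset I$ and $|I|\ge K/p_0$.

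The conditional law of $\sigma$ is invariant under permutations of $I$, since these leave all $k$ predicted sets unchanged. So $Y$ is a uniform $K$-subset of $I$, and each label is active with conditional probability at most $p_0$. The prediction is fixed under this conditioning, and by (1) its conditional loss is at least $p_1K\ge K/2$. It follows that $\mathcal R(\hat g)\ge K/4$ whenever $i\notin\hat A$, and so $\mathbb E\,\mathcal R(\hat g)\ge K/8$. □

### A.4 High probability and Rademacher bounds

*Proof of Proposition 1.* We adapt the two-martingale argument of Aden-Ali et al. [2023]; see also Dughmi et al. [2024]. For $N<3$ the null classifier suffices. Otherwise let $n=\lfloor N/3\rfloor$. Use $Z_1,\dots,Z_{2n}$ and a separate sample $\mathcal D'$ of size $n$, with empirical mean $P'_n$.

Define $\hat f[\cdot]$ by (4), with $\tilde a_f$ in place of $a_f$ and with $b_f(x,y)=-\langle f(x),y\rangle$. For $n<t\le2n$, put

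$$g_t(x)=\tau\big(\hat f[X_1,\dots,X_{t-1},x](x)\big),\qquad\hat f_t=\hat f[X_1,\dots,X_t],\qquad U_t=\tilde h_{\hat f_t}(Z_t)\in[0,2K].$$

The learner returns $\hat g=\frac1n\sum_tg_t$, whose risk is $\frac1n\sum_t\mathcal R(g_t)$.

By (11), $\mathbb E[U_t\mid\mathcal D',Z_1,\dots,Z_{t-1}]\ge\mathcal R(g_t)$. Next, let $\mathcal H_t$ be the $\sigma$-field generated by $\mathcal D'$, by the symmetric functions of $(Z_1,\dots,Z_t)$, and by $Z_{t+1},\dots,Z_{2n}$. These $\sigma$-fields decrease with $t$, the variable $U_t$ is $\mathcal H_{t-1}$-measurable, and $\mathbb E[U_t\mid\mathcal H_t]=P_t\tilde h_{\hat f_t}$. We apply the Azuma-Hoeffding inequality once forward and once backward in $t$. With probability at least $1-2\delta/3$,

$$\mathcal R(\hat g)\le\frac1n\sum_tP_t\tilde h_{\hat f_t}+CK\sqrt{\log(3/\delta)/n}.$$

Fix $f^\circ\in\mathcal F$ with $\mathcal E(f^\circ)\le K/\sqrt N$. By the definition of $\hat f_t$,

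$$P_t\tilde h_{\hat f_t}\le P_t\tilde h_{f^\circ}+2\sup_f|P_tb_f-P'_nb_f| .$$

By (9) and (11), the right-hand side has expectation at most $\mathcal R(f^\circ)+CK\sqrt{d/n}$. Changing one observation changes it by at most $4K/n$. McDiarmid's inequality, applied to its average over $t$ with failure probability $\delta/3$, finishes the proof. □

*Proof of Proposition 2.* Take the class and the laws of Appendix A.1 for unrestricted learners. Let $\mathcal L_0(t)=\min\{\max\{t,0\},1\}$ and $\mathcal L_1=1-\mathcal L_0$. Then $\mathcal R_{\mathcal L}(g)=\mathcal R(\mathcal L_0\circ g)$ for every real-valued predictor $g$.

As $d\le N$, (7) gives $\gamma=\frac12\sqrt{d\log2/N}$. Hence $\Delta/10=\gamma K/80\ge\frac K{200}\sqrt{d/N}$, and the second claim follows from Lemma 2.

The supremum defining $\mathfrak R_{1,n}$ is at most a sum of $d$ absolute values, one for each copy of the block. Each has second moment at most $nK/d$, so $\mathfrak R_{1,n}\le\sqrt{Kd/n}$. In the same way $\mathfrak R_{0,N}\le\sqrt{Ld/N}$, and $L\ge4K$ gives $p_0\mathfrak R_{0,N}\le\sqrt{Kd/N}$. Since $K\le d$, the quantity (6) is at most $(8+8\sqrt{\log10})\sqrt{Kd/N}\le21\sqrt{Kd/N}$. □

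*Proof of Theorem 3.* The inequality of Maurer [2016] states that, for maps $\phi_i:\mathbb R^L\to\mathbb R$ that are $M$-Lipschitz in the Euclidean norm and for vectors $u_i(f)\in\mathbb R^L$,

$$\mathbb E\sup_f\sum_i\varepsilon_i\phi_i(u_i(f))\le\sqrt2M\,\mathbb E\sup_f\sum_{i,l}\varepsilon_i^lu_i^l(f).$$

The function $\varphi=p_1\mathcal L_1-p_0\mathcal L_0$ is $\Lambda$-Lipschitz. Conditionally on the sample, take $\phi_i(u)=\sum_lY_i^l\varphi(u^l)$ and $u_i^l(f)=Y_i^lf^l(X_i)$. Assumption 1 allows $M=\Lambda\sqrt K$, so that $\mathrm{Rad}_n(b)\le\sqrt{2K}\Lambda\mathfrak R_{1,n}$. Lemma 1 concludes. □

### A.5 Linear prediction approach

*Proof of Theorem 4.* Let $\varphi$ be as above. The columns of $W$ satisfy $\sum_l\|W^l\|_2^2\le\lambda^2$, because the nuclear norm dominates the Frobenius norm. For every $\alpha>0$,

$$\mathrm{Rad}_n(b)\le\alpha\lambda^2+\sum_{l=1}^L\mathbb E\sup_{w\in\mathbb R^D}\Big\{\frac1n\sum_{i=1}^n\varepsilon_iY_i^l\varphi(\langle w,X_i\rangle)-\alpha\|w\|_2^2\Big\}.$$

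The scalar contraction inequality remains valid when a function of $w$ that does not depend on the signs is added inside the supremum [Meir and Zhang, 2003]. We may therefore replace $\varphi(t)$ by $\Lambda t$. The $l$-th term is then at most

$$\frac{\Lambda^2}{4\alpha n^2}\,\mathbb E\Big\|\sum_{i=1}^n\varepsilon_iY_i^lX_i\Big\|_2^2=\frac{\Lambda^2}{4\alpha n}\,\mathbb E\big[Y^l\|X\|_2^2\big].$$

Summing over $l$ and optimizing in $\alpha$ gives $\mathrm{Rad}_n(b)\le\Lambda\lambda\sqrt{K/n}$. The theorem follows from Lemma 1 and $n\ge N/2$.

For the ERM, symmetrize and apply the same computation separately to the active and to the inactive labels. The two Rademacher averages are at most $p_1\Lambda\lambda\sqrt{K/N}$ and $p_0\Lambda\lambda\sqrt{L/N}$, which gives the bound stated after Theorem 4. □
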